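\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\bar{v}}
\newcommand{\Pio}{\Pi^{\circ}}
\newcommand{\rhoo}{\rho^{\circ}}

\title{On the Cost of Irregularity \\ in Sequential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We measure how much a seller can lose when the regularity assumptions of \citet{ES} (ES below) fail. Under those assumptions, a seller whose buyers learn their valuations privately after contracting earns as much as one who observes the new information. \citet{BP} (BP below) point out that the assumptions depend on how signals are labeled, that they force additive noise when signals are labeled by expected valuations, and that a monotone virtual value can replace them. Keeping BP's standing assumptions, we index departures from regularity by a label-free factor $K>1$. Under additive noise, $K$ bounds the factor by which the hazard rate can fall. First, we prove that, with any number of independent agents, the ES virtual surplus is at most $\frac{K+1}{K-1}\log K-1$ times the seller's profit, and that this constant is exact. Second, under additive noise, we determine the exact worst-case ratio between the profits with observable and with private new information. It is within $1$ of the same constant. Third, we show that this ratio is unbounded if the inverse hazard rate may rise at any positive slope, however small, even with one agent and standard normal noise.

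A seller has one good and faces $n$ agents with independent information. Valuations are measured net of the seller's value, so they can be negative. We omit the agent's index where possible. An agent's signal, or type, $v$ has distribution $F$, whose density $f$ is continuous on $[\lo,\hi]$ and positive in the interior. Given $v$, his valuation $V$ has a distribution $H_v$ with a finite mean and a positive density $h_v$ on an interval $(\underline V,\bar V)$ that does not depend on $v$. The derivative $\partial H_v(V)/\partial v$ is strictly negative and is dominated by an integrable function of $V$. These are the standing assumptions of BP. We take $h_v(V)$ and $\partial H_v(V)/\partial v$ to be jointly continuous in $(v,V)$. Put
\[
 m(v)=\frac{1-F(v)}{f(v)},\qquad
 \gamma(v,V)=-\frac{\partial H_v(V)/\partial v}{h_v(V)},\qquad
 \iota(v,V)=m(v)\gamma(v,V).
\]
The virtual value is $\psi=V-\iota$. The agent's new information is his \emph{shock} $s=H_v(V)$, which is uniform and independent of $v$.

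We compare three numbers. In the seller's actual problem, each agent decides whether to participate, reports his type, and then privately learns and reports his valuation. Let $\Pi$ be the supremum of her profit over Bayesian incentive compatible mechanisms, including random ones. Let $\Pio$ be the corresponding supremum when she observes the shocks after the types are reported. Let $\Pi^\psi=\E\max\{0,\psi_1,\dots,\psi_n\}$. Then
\[
 \Pi\le\Pio\le\Pi^\psi .
\]
The difference $\Pio-\Pi$ is the cost of the shocks being private. ES prove that the three numbers coincide under the following assumptions, numbered as in BP.

\begin{enumerate}[label=A\arabic*.,start=0]
 \item $m$ is weakly decreasing.
 \item $\gamma$ is weakly decreasing in $V$.
 \item $\gamma$ is weakly decreasing in $v$.
\end{enumerate}

Relabeling the types multiplies $m$ by the derivative of the new label and divides $\gamma$ by it. This is why A0 and A2 depend on labels, as BP observe. The product $\iota$ is unaffected. For $K\ge1$, call the model \emph{$K$-regular} if, for every agent and at all interior points,
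\[
 \iota(v',V')\le K\,\iota(v,V)\qquad\text{whenever } v\le v' \text{ and } 0<V\le V'.
\]
If A0--A2 hold under some labeling, then the model is $1$-regular.\footnote{BP's condition that $\psi$ be weakly increasing in both arguments is weaker than $1$-regularity on positive valuations, because it lets $\iota$ rise in $V$ with slope up to $1$. The two agree in the additive models defined next.}

Call the model \emph{additive} if $V=v+\e$ for every agent, where $\e$ has mean zero and full support and is independent of $v$. By BP's Proposition~3, these are exactly the models that satisfy A1, A2, and $\E[V\mid v]=v$. Here $\iota=m$, so only A0 is at stake, and $K$-regularity says that the hazard rate never falls by more than a factor $K$.

Our first result applies to all $K$-regular models. For $K>1$, let
\[
 \rho(K)=\frac{K+1}{K-1}\log K-1 .
\]

\begin{prop}[Exact guarantee]\label{p:guarantee}
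Let $K>1$. In every $K$-regular model, with any number of agents, $\Pi^\psi\le\rho(K)\,\Pi$. No smaller constant is valid, even for $K$-regular additive models with one agent.
\end{prop}

For example, $\rho(2)\approx1.08$ and $\rho(10)\approx1.81$. As $K\to\infty$, we have $\rho(K)=\log K-1+o(1)$. The guarantee is achieved by an auction in the spirit of ES. Each agent's valuation is handicapped by a multiple of a decreasing envelope of $\iota$, and the handicapped valuations are then ironed.

The examples that make Proposition~\ref{p:guarantee} tight have almost no noise. They say nothing about the cost of private shocks, since a seller who observed the shocks would do equally badly. Next, we isolate that cost. For $\theta>0$ and $y\in[1,K]$, let
\[
 k(\theta,y)=\frac{\theta}{y}\exp\Bigl(-\max\Bigl\{\theta-y,\ \frac{\theta-y}{K}\Bigr\}\Bigr).
\]
This is the share of monopoly revenue earned by the price $\theta$ when demand has hazard rate $1/K$ below $y$ and $1$ above $y$. Define $\rhoo(K)$ through the pricing game
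\begin{equation}\label{e:game}
 \frac1{\rhoo(K)}=\max_\sigma\min_{y\in[1,K]}\int k(\theta,y)\,\sigma(\mathrm d\theta)
 =\min_\nu\max_{\theta\in[1,K]}\int k(\theta,y)\,\nu(\mathrm dy),
\end{equation}
where $\sigma$ and $\nu$ range over distributions on $[1,K]$.

\begin{prop}[Exact cost of private shocks]\label{p:private}
Let $K>1$. The supremum of $\Pio/\Pi$ over $K$-regular additive models, with any number of agents, equals $\rhoo(K)$. It is approached with one agent. Moreover, $\rho(K)-1\le\rhoo(K)\le\rho(K)$, and
\[
 \rhoo(K)=\frac{(K-1)\,K^{1/(K-1)}}{e\log K}\qquad\text{if } K\le3+2\sqrt2 .
\]
\end{prop}

Thus, if the hazard rate can at most halve, privacy of additive shocks costs the seller less than $6$ percent.\footnote{The closed form is the ratio of \citet{Specht}, known from the reverse inequality between arithmetic and geometric means.} For large $K$, it can cost her all but a fraction of about $1/\log K$. In the worst case, the types form many blocks, and each block is much rarer, but much more likely to want the good, than the one before. A seller who observes the shock can price each block separately. When the shock is private, any contract offered to one block is an almost free option for the next. The seller must then treat nearly all consecutive blocks alike. Without additivity, Propositions~\ref{p:guarantee} and \ref{p:private} place the worst-case value of $\Pio/\Pi$ between $\rhoo(K)$ and $\rho(K)$. We do not determine it exactly.

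Finally, we weaken A0 locally rather than globally. Suppose that
\begin{equation}\label{e:slope}
 m(v')-m(v)\le\delta\,(v'-v)\qquad\text{whenever } v\le v'.
\end{equation}
This is the $(1-\delta)$-strong regularity of \citet{CR}. It is A0 when $\delta=0$ and the regularity of \citet{Myerson} when $\delta=1$. In an additive model, it says that $\psi$, which is increasing in $V$, has slope at least $-\delta$ in $v$.

\begin{prop}[No local slack]\label{p:normal}
For every $\delta\in(0,1)$, there is an additive model with one agent and standard normal noise that satisfies \eqref{e:slope} and has $\Pi\le\delta\,\Pio$. In this model, $\Pio=\Pi^\psi>0$. A seller who cannot observe the shock, but can control what the agent learns about it, can earn $\Pio$.
\end{prop}

Hence BP's sufficient condition, that $\psi$ be weakly increasing, cannot be replaced by any negative lower bound on its slope in $v$, even if one asks only for a constant share of $\Pio$. The same holds for ES's conclusion that the seller should disclose the shock fully: here full disclosure earns at most a fraction $\delta$ of what partial disclosure earns. In the example, the hazard rate is simply $-v$ over a long interval of negative types. The ratio $\Pio/\Pi$ then grows in proportion to $\log K$, the fastest order that Proposition~\ref{p:guarantee} permits.

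All of our examples satisfy A1 and A2 and violate only A0. After each type $v$ is relabeled as $F(v)$, they satisfy A0 and A1 and violate only A2. So the lower bounds apply to dropping either label-dependent assumption. They concern ratios of profits: in the examples for Propositions~\ref{p:private} and \ref{p:normal}, trade is rare.

The closest earlier result is that of \citet{KS}, who show that private shocks command positive rents when types are discrete. We keep a continuum of types and find the largest possible size of the resulting loss. We know of no earlier sharp bound on it.\footnote{\citet{BL} study failures of the first-order approach in dynamic contracting. \citet{LS17} show that partial disclosure can beat full disclosure when the seller can release information that is not orthogonalized. Our seller releases only information about the independent shock, using the price--experiment menus of \citet{WG}. \citet{LS25} show that randomization can help without regularity, which is why our lower bounds cover random mechanisms. \citet{CR} and \citet{FJ} obtain approximation guarantees for static auctions under relaxed hazard rate conditions.}

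\appendix
\section{Proofs}

\subsection{From one agent to many}

Write $G=1-F$ and $Q(v,s)=H_v^{-1}(s)$. Then $V=Q(v,s)$ and $\partial Q/\partial v=\gamma(v,Q)$. We use two standard facts from \citet{CL} and ES.

The first is the envelope formula.\footnote{The standing assumptions and Scheff\'e's lemma make $v\mapsto Q(v,\cdot)$ continuously differentiable in $L^1$. They also make $\psi$ integrable.} If $x_i$ is the probability that agent $i$ receives the good and $U_i$ is his interim utility, then the profit is $\E\sum_i\psi_ix_i-\sum_iU_i(\lo_i)$, whether or not the shocks are observable.

The second is that the seller can earn $\E\sum_i\psi_ix_i$ with private shocks if each $x_i$ is weakly increasing in $(v_i,V_i)$ and vanishes for $V_i\le0$. To see this, let $X(r,V)$ be the interim allocation after the reports $r$ and $V$. Myerson's payments make it optimal to report $V$ truthfully after any $r$. Type $v$ then gets $\int X(r,V)(1-H_v(V))\de V$ minus an entry fee that depends on $r$. The derivative of this payoff in $v$ is weakly increasing in $r$, so the fees given by the envelope formula induce truthful type reports.

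Now suppose that the model is $K$-regular. At interior points with $V>0$, define
\[
 \ell(v,V)=\inf\{\iota(v',V'): v'\le v,\ 0<V'\le V\}.
\]
Then $\ell$ is weakly decreasing in both arguments, and $0<\ell\le\iota\le K\ell$. For $\theta\in[1,K]$, define the \emph{score} $S_\theta=V-\theta\ell(v,V)$ if $V>0$, and $S_\theta=-\infty$ otherwise. The score is weakly increasing in $v$, and strictly increasing in $V$ for $V>0$. The two extreme types have probability zero, and we define their allocations by limits.

The next lemma turns a guarantee against each fixed outside option into a guarantee for the auction. This step follows the idea of local approximation in \citet{SD}, combined with Myerson's ironing.

\begin{lem}\label{l:many}
Suppose that the model is $K$-regular. Let $\sigma$ be a distribution on $[1,K]$, let $\alpha\in(0,1]$, and let $Z_i$ be an integrable function of $(v_i,V_i)$. If, for every agent and every $\tau\ge0$,
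\begin{equation}\label{e:local}
 \int\E\bigl[(\psi-\tau)\one\{S_\theta>\tau\}\bigr]\sigma(\mathrm d\theta)\ \ge\ \alpha\,\E(Z-\tau)_+ ,
\end{equation}
then $\Pi\ge\alpha\E\max\{0,Z_1,\dots,Z_n\}$.
\end{lem}

\begin{proof}
Fix an agent and a value of $\theta$. On the event $\{V>0\}$ the score has no atoms, so its upper quantile $q$ is uniform on $(0,\Pr(V>0))$. Let $R(t)=\E[\psi\one\{V>0,\ q\le t\}]$. Let $J_\theta$ be the right derivative at $q$ of the concave envelope of $R$, and set $J_\theta=0$ when $V\le0$. Then $(J_\theta)_+$ is a weakly increasing function of the score. As usual with ironing, $\E[\psi\mid J_\theta]=J_\theta$ on $\{J_\theta>0\}$. Also, for $\tau\ge0$,
\begin{equation}\label{e:iron}
 \E(J_\theta-\tau)_+=\max_t\,[R(t)-\tau t]\ \ge\ \E\bigl[(\psi-\tau)\one\{S_\theta>\tau\}\bigr].
\end{equation}
Choose any $\theta_1,\dots,\theta_n$, and write $J_i$ for agent $i$'s index $J_{\theta_i}$. Give the good to the agent with the highest positive index, breaking ties in a fixed order. This allocation is monotone, so $\Pi\ge\E\max\{0,J_1,\dots,J_n\}$.

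It remains to choose the $\theta_i$. Let $Y_i$ equal $Z_i$ with probability $\alpha$ and $0$ otherwise, using independent coins. Suppose that $\theta_1,\dots,\theta_{i-1}$ have been chosen, and put
\[
 T=\max\{0,J_1,\dots,J_{i-1},Y_{i+1},\dots,Y_n\}.
\]
This variable is independent of agent $i$'s information. Average \eqref{e:local} and \eqref{e:iron} over $\tau=T$. For some $\theta_i$, we get $\E(J_i-T)_+\ge\alpha\E(Z_i-T)_+=\E(Y_i-T)_+$. That is, $\E\max\{T,J_i\}\ge\E\max\{T,Y_i\}$. After $n$ such steps,
\[
 \Pi\ge\E\max\{0,Y_1,\dots,Y_n\}\ge\alpha\E\max\{0,Z_1,\dots,Z_n\}.
\]
The last inequality holds because the coin of the agent with the largest $Z_i$ succeeds with probability $\alpha$.
\end{proof}

In an additive model, $\psi=\varphi(v)+\e$, where $\varphi(v)=v-m(v)$. Let $\bar\varphi$ be Myerson's ironed version of $\varphi$. By its construction,
\begin{equation}\label{e:mono}
 \E_v(\bar\varphi(v)+c)_+=\max_{t\in[\lo,\hi]}(t+c)G(t)\qquad\text{for every real } c.
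\end{equation}

\begin{lem}\label{l:bench}
In an additive model, $\Pio=\E\max\{0,\max_i(\bar\varphi_i(v_i)+\e_i)\}$. With one agent, $\Pio=\E\max_t(t+\e)G(t)$.
\end{lem}

\begin{proof}
With observable shocks, the payoff of type $v$ from a given report is affine in $v$, with slope equal to his interim probability of winning. Incentive compatibility therefore makes that probability weakly increasing. Myerson's ironing inequality gives $\E\varphi_ix_i\le\E\bar\varphi_ix_i$, which proves the upper bound. The seller attains it by running Myerson's auction for each realization of the shocks. The one-agent formula follows from \eqref{e:mono}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:guarantee}}

We begin with the guarantee. For $z\ge0$, define
\[
 \beta(z)=\frac{(z-1)(K-z)}{(K-1)z^2}\,\one\{1\le z\le K\},\qquad B(z)=z\int_0^z\beta(t)\de t,
\]
\[
 A(z)=B'(z)+\min\Bigl\{1,\frac{(z-1)_+}{K-1}\Bigr\}.
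\]
The function $B$ is continuously differentiable, with $B\ge0$, $B'\ge0$, and $zB'-B=z^2\beta\ge0$. Integration gives
\begin{equation}\label{e:rho}
 1+\int_1^K\beta(t)\de t=\rho(K).
\end{equation}
The continuous function $A$ equals $0$ on $[0,1]$ and $\rho(K)$ on $[K,\infty)$. In between, $A'(z)=(K+1-z)/((K-1)z)>0$. So $A/\rho(K)$ is the distribution function of an atomless distribution $\sigma$ on $[1,K]$.

For all $z\ge0$ and $a\in[1,K]$, we claim that
\begin{equation}\label{e:point}
 (z-a)A(z)-(z-a)_+\ \ge\ B(z)-aB'(z).
\end{equation}
For $z\notin[1,K]$, the two sides are equal. For $z\in[1,K]$, their difference is
\[
 \frac{(z-1)(K-a)}{K-1}-(z-a)_+ .
\]
The fraction is nonnegative, and it exceeds $z-a$ by $(a-1)(K-z)/(K-1)\ge0$. This proves \eqref{e:point}.

Fix $\tau\ge0$ and a shock $s$. Evaluate $\psi$, $\iota$, and $\ell$ along the path $V=Q(v,s)$, and let $p(v)=Q(v,s)-\tau$. Then $\psi-\tau=p-\iota$ and $f\iota=Gp'$. Where $p>0$, put $z=p/\ell$ and $\Lambda=\ell B(z)=p\int_0^z\beta$. Where $p\le0$, put $z=\Lambda=0$. The score exceeds $\tau$ if and only if $z>\theta$.

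Along the path, $p$ increases and $\ell$ weakly decreases, so $\Lambda$ is nonnegative and weakly increasing. Almost everywhere on $\{p>0\}$,
\[
 \Lambda'=p'B'(z)+\ell'\,[B(z)-zB'(z)]\ \ge\ p'B'(z).
\]
An increasing function grows by at least the integral of its derivative. Hence $\Lambda(v)\ge\int_{\lo}^vp'B'(z)$, and Fubini's theorem gives
\[
 \int f\Lambda\de v\ \ge\ \int Gp'B'(z)\de v=\int f\iota B'(z)\de v .
\]
On $\{p>0\}$, apply \eqref{e:point} with $a=\iota/\ell$, multiply by $f\ell$, and integrate. On $\{p\le0\}$, every term vanishes. We obtain
\[
 \int f\,(\psi-\tau)A(z)\de v\ \ge\ \int f\,(\psi-\tau)_+\de v .
\]
Averaging over $s$ gives \eqref{e:local} with $Z=\psi$ and $\alpha=1/\rho(K)$. Lemma~\ref{l:many} now yields $\Pi^\psi\le\rho(K)\Pi$.

For tightness, take one agent with types in $[1,K+1]$ and normal noise with standard deviation $1/N$. We specify $F$ through $G(v)=\exp(-\int_1^v1/m)$. Divide $[1,K]$ into $N$ equal cells. In the cell with left endpoint $t$, set $m=1$ on an initial fraction $(K-t)/((K-1)t)$ and $m=K$ on the rest. Modify $m$ on a set of length at most $1/N$ so that it is continuous, stays in $[1,K]$, and has $m(K)=1$. On $[K,K+1]$, let $m(v)=K+1-v$. The model is $K$-regular, and $f$ is continuous and positive.

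Before the modification, the average of $1/m$ on the cell at $t$ is $1/t$. So, as $N\to\infty$, $G(v)\to1/v$ uniformly on $[1,K]$. Since $vG(v)$ decreases on $[K,K+1]$, Lemma~\ref{l:bench} gives
\[
 \Pi\le\Pio\le\max_v vG(v)+1/N\to1 .
\]
On the other hand, Jensen's inequality and \eqref{e:rho} give
\[
 \Pi^\psi\ge\E\varphi(v)_+=KG(K)+\int_1^KG(v)\Bigl(\frac v{m(v)}-1\Bigr)_+\de v\ \to\ 1+\int_1^K\beta=\rho(K).
\]

\subsection{Mechanisms with private shocks}\label{s:rep}

Consider any mechanism in an additive model with one agent. Let $u(r,V)$ be the agent's payoff if he reports type $r$, learns $V$, and continues optimally. This is a supremum of affine functions of $V$ with slopes in $[0,1]$. So $u(r,\cdot)$ is convex, and its slope equals the probability of trade $x(r,V)\in[0,1]$ almost everywhere. Incentive compatibility and participation require
\begin{equation}\label{e:ic}
 U(v):=\E u(v,v+\e)\ \ge\ \max\{0,\ \E u(r,v+\e)\}\qquad\text{for all } v,r .
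\end{equation}
In particular, $U$ is convex and weakly increasing, with $U'(v)=\E x(v,v+\e)$ almost everywhere. The profit is $\E[Vx(v,V)-U(v)]$. This description includes all random mechanisms.

\subsection{Proof of Proposition~\ref{p:private}}

We will use the fact that, for $y\in[1,K]$, the function $k(\cdot,y)$ increases up to $\theta=y$, where it equals $1$, and decreases afterward.

\paragraph{Upper bound.}
Let $\sigma$ solve the first problem in \eqref{e:game}. By Lemmas~\ref{l:many} and \ref{l:bench}, it is enough to prove \eqref{e:local} with $Z=\bar\varphi(v)+\e$ and $\alpha=1/\rhoo(K)$. Here $\ell(v)=\inf_{t\le v}m(t)$, which is continuous on $(\lo,\hi)$.

Fix $\e$ and $\tau\ge0$. Put $p(t)=t+\e-\tau$, $P=pG$, and $z=p/\ell$. Where $p>0$, the function $z$ is continuous and strictly increasing. Let $t_\theta$ be the infimum of the interior types with $z>\theta$, or $\hi$ if there are none. Conditional on $\e$, we have $\E[(\psi-\tau)\one\{S_\theta>\tau\}]=P(t_\theta)$. Let $t^*$ maximize $P$. By \eqref{e:game} and \eqref{e:mono}, it suffices to find $y\in[1,K]$ such that
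\begin{equation}\label{e:kernel}
 P(t_\theta)\ge k(\theta,y)P(t^*)\qquad\text{for all }\theta\in[1,K].
\end{equation}
If $P(t^*)=0$, then $t_\theta=\hi$ and both sides vanish. So assume $P(t^*)>0$.

If $t^*$ is interior, then $p(t^*)=m(t^*)$, and we take $y=z(t^*)\in[1,K]$. If $t^*=\lo$, then $z(\lo+)\ge1$, since otherwise $P$ would initially increase. In that case we take $y=\min\{z(\lo+),K\}$. Where $p>0$, we have
\[
 \de\log P=(1-p/m)\de\log p,\qquad z/K\le p/m\le z,\qquad 0\le\de\log p\le\de\log z .
\]

Suppose $\theta\le y$. If $t^*=\lo$, then $t_\theta=t^*$, and \eqref{e:kernel} holds because $k\le1$. Otherwise $\theta\le z\le y\le K$ on $(t_\theta,t^*)$, so
\[
 \log\frac{P(t^*)}{P(t_\theta)}\le\int_\theta^y\Bigl(1-\frac zK\Bigr)\frac{\de z}z=-\log k(\theta,y).
\]
Suppose instead that $\theta>y$. Then $1\le y\le z\le\theta$ on $(t^*,t_\theta)$. For every $t$ in this interval,
\[
 \log\frac{P(t)}{P(t^*)}\ge-\int_y^\theta(z-1)\frac{\de z}z=\log k(\theta,y).
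\]
Letting $t\uparrow t_\theta$ proves \eqref{e:kernel}.

\paragraph{Construction.}
Fix $\eta\in(0,1)$. Approximating the optimal $\nu$ in \eqref{e:game}, choose $y_1,\dots,y_N\in[1,K]$ with
\begin{equation}\label{e:cycle}
 \frac1N\sum_{j=1}^Nk(\theta,y_j)\le\frac1{\rhoo(K)}+\eta\qquad\text{for all }\theta>0 .
\end{equation}
Extend this sequence periodically. Choose $T\ge K+1$ and then $\Delta$ so that
\[
 (T+K)e^{1-T/K}\le\eta,\qquad e^{\Delta/K}-1\ge T/\eta .
\]
Let $M$ be a multiple of $N$ with $\eta M\ge eNT^2(T+\eta+\Delta)/\eta$. The last parameter, $D>T+\Delta$, will be large.

The type space is $[0,MD+T+1]$. For $j=1,\dots,M$, set
\[
 m(jD+V)=\begin{cases}K&\text{if }-\Delta\le V\le y_j,\\ 1&\text{if } y_j+\eta\le V\le T.\end{cases}
\]
Set $m(0)=K$ and $m(\hi)=0$, and interpolate linearly in all the gaps. As before, $G(v)=\exp(-\int_0^v1/m)$. The density $f$ is continuous and positive, and $m$ satisfies the $K$-regularity condition.

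Let $\pi_j=C/(y_jG(jD+y_j))$, where $C$ makes these numbers sum to $1$. With probability $\pi_j$, the noise equals $-jD$ plus an independent normal variable with mean $0$ and standard deviation $\eta C$. The noise need not have mean zero, but adding its mean to every type and subtracting it from the noise changes nothing. So this is an additive model. Lemma~\ref{l:bench} and Jensen's inequality give
\begin{equation}\label{e:pub}
 \Pio\ge\sum_j\pi_j\,y_jG(jD+y_j)=MC .
\end{equation}

Since $m\le K$, we have $\pi_{j+1}/\pi_j\ge e^{(D-K)/K}/K$. Therefore
\[
 \omega:=(T+\Delta)\max_j\sum_{i<j}\pi_i/\pi_j\to0\qquad\text{as } D\to\infty .
\]
Fix $D$ so large that $eT\omega\le\eta^2$ and $T(T+\Delta)\le\eta(D-T)$.

Put $G_j(V)=\pi_jG(jD+V)/C$ and $f_j=-G_j'$. The definition of $m$ gives $G_j(V)\le e^{1-V/K}$ for all $V\ge0$. For $0<V\le T$, it also gives
\begin{equation}\label{e:Gj}
 f_j(V)\le G_j(V)\le e,\qquad Vf_j(V)\le K,\qquad VG_j(V)\le e^\eta k(V,y_j).
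\end{equation}

\paragraph{Two incentive constraints.}
Take any mechanism with private shocks, as in Appendix~\ref{s:rep}. Replace $u(r,\cdot)$ and $x(r,\cdot)$ by their convolutions with the normal component of the noise. The new $u(r,\cdot)$ is convex with derivative $x(r,\cdot)\in[0,1]$, and \eqref{e:ic} holds with noise equal to $-jD$ with probability $\pi_j$. The normal component adds at most $\eta C$ to the surplus. So the profit is at most
\begin{equation}\label{e:profit}
 \eta C+\int f(v)\Bigl[\sum_{i=1}^M\pi_i\,(v-iD)\,x(v,v-iD)-U(v)\Bigr]\de v .
\end{equation}
For $V\ge-\Delta$, define
\[
 a(r,V)=u(r,V)-u(r,-\Delta),\qquad w_j(V)=\sup_{r\le jD+T}a(r,V),\qquad w_0=0 .
\]
The functions $w_0\le w_1\le\dots\le w_M$ are convex, vanish at $-\Delta$, and have slopes in $[0,1]$.

Consider a type $v=jD+V$ with $0\le V\le T$. If $j\ge2$, he can report any $r\le(j-1)D+T$. Since $u(r,\cdot)$ is weakly increasing and $r-jD\le-\Delta$,
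\[
 U(v)\ge U(r)+\pi_j[u(r,V)-u(r,r-jD)]\ge\pi_ja(r,V).
\]
Together with participation for $j=1$, this gives
\begin{equation}\label{e:down}
 U(v)\ge\pi_jw_{j-1}(V).
\end{equation}

Next, type $v_j:=jD-\Delta$ can report $v$. Hence
\[
 U(v)-U(v_j)\le\sum_i\pi_i[u(v,v-iD)-u(v,v_j-iD)].
\]
The terms with $i<j$ sum to at most $\pi_j\omega$. The term with $i=j$ is $\pi_ja(v,V)$. For $i>j$, convexity bounds the bracket by $(T+\Delta)x(v,v-iD)$. Let
\[
 L(v)=\sum_{i>j}\pi_i\,(iD-v)\,x(v,v-iD)
\]
be the surplus destroyed by selling to type $v$ at those shocks. Since $iD-v\ge D-T$, the terms with $i>j$ sum to at most $(\eta/T)L(v)$. Thus
\begin{equation}\label{e:up}
 U(v)\le U(v_j)+\pi_ja(v,V)+\pi_j\omega+(\eta/T)L(v).
\end{equation}

By convexity, $\eta\,x(v,V)\le w_j(V+\eta)-a(v,V)$. Bound $a(v,V)$ from below using \eqref{e:down} and \eqref{e:up}, and then apply \eqref{e:down} once more. The result is
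\begin{equation}\label{e:type}
 \pi_jVx(v,V)-L(v)-U(v)\le\pi_j\Bigl[I_j(V)+\frac{T\omega}\eta\Bigr]+\frac T\eta\,U(v_j),
\end{equation}
where
\[
 I_j(V)=V\,\frac{w_j(V+\eta)-w_{j-1}(V)}\eta-w_{j-1}(V).
\]

\paragraph{Adding up.}
We now bound \eqref{e:profit}. For each $i$, the terms with $v-iD>T$ contribute at most
\[
 C\int_T^\infty Vf_i(V)\de V\le C(T+K)e^{1-T/K}\le\eta C .
\]
For types in $[jD,jD+T]$, the remaining terms form the left side of \eqref{e:type}. For all other types, the remaining surplus terms are nonpositive.

The last term of \eqref{e:type} integrates to at most $(T/\eta)G(jD)U(v_j)$. It is offset by the rents of the types in $[v_j,jD)$, which total at least $(e^{\Delta/K}-1)G(jD)U(v_j)$. The term in $\omega$ integrates to at most $CeT\omega/\eta\le\eta C$. Dropping all other rents, we find that the profit is at most
\begin{equation}\label{e:sum}
 3\eta MC+C\sum_{j=1}^M\int_0^Tf_jI_j\de V .
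\end{equation}

For a function $w$, write $I[w](V)=V(w(V+\eta)-w(V))/\eta-w(V)$. If $cN<j\le(c+1)N$, where $c$ is an integer, then
\[
 I_j(V)\le I[w_{cN}](V)+\frac T\eta\bigl(w_{(c+1)N}-w_{cN}\bigr)(V+\eta).
\]
The second terms telescope over $c$. Since $f_j\le e$ and $w_M(V+\eta)\le T+\eta+\Delta$, they contribute at most $eNT^2(T+\eta+\Delta)/\eta\le\eta M$ to the sum in \eqref{e:sum}.

Each $w_{cN}$ is a mixture, with total weight at most $1$, of the functions $w(V)=(V-\theta)_+$ with $\theta\ge-\Delta$. For such a function, $I[w](V)$ equals $\theta$ if $V\ge\theta$, is at most $V$ if $\theta-\eta<V<\theta$, and is zero otherwise. So $\int_0^Tf_jI[w]\le0$ if $\theta\le0$. If $\theta>0$, then \eqref{e:Gj} gives
\[
 \int_0^Tf_jI[w]\de V\le e^\eta k(\theta,y_j)+K\eta .
\]
Sum over each period using \eqref{e:cycle}, and compare \eqref{e:sum} with \eqref{e:pub}. We conclude that
\[
 \frac\Pi{\Pio}\le e^\eta\Bigl(\frac1{\rhoo(K)}+\eta\Bigr)+(K+4)\eta .
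\]
Since $\eta$ is arbitrary, the supremum of $\Pio/\Pi$ is $\rhoo(K)$. By Proposition~\ref{p:guarantee}, it follows that $\rhoo(K)\le\rho(K)$.

\paragraph{The value of the game.}
The inequality $(t-1)(K-t)\le K$ holds for all $t$ if and only if $K\le3+2\sqrt2$. Suppose first that this is the case. Let $\theta_0=K\log K/(K-1)$, which lies in $(1,K)$. The function $k(\theta_0,\cdot)$ increases on $[1,\theta_0]$ and decreases on $[\theta_0,K]$. At both endpoints it equals $\theta_0e^{1-\theta_0}$. So the value of the game is at least this number.

Conversely, $k(\cdot,1)$ is strictly decreasing at $\theta_0$ and $k(\cdot,K)$ is strictly increasing there. So there is a distribution $\nu$ on $\{1,K\}$ for which $\theta_0$ is a critical point of $\int k(\theta,y)\nu(\mathrm dy)$. On $(1,K)$, the derivative of this function has the sign of
\[
 c_0-\frac{\theta-1}{K-\theta}\,e^{-\theta(K-1)/K}
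\]
for some constant $c_0>0$. The subtracted term is increasing, because its logarithmic derivative is $(K-1)\bigl[\frac1{(\theta-1)(K-\theta)}-\frac1K\bigr]\ge0$. Hence $\theta_0$ is a global maximizer, and the value is $\theta_0e^{1-\theta_0}$. Its reciprocal is the stated formula. In this range, $\beta(t)\le K/((K-1)t^2)$, and the right side integrates to $1$ over $[1,K]$. By \eqref{e:rho}, $\rho(K)-1\le1\le\rhoo(K)$.

Now suppose that $K>3+2\sqrt2$, and let $t_1<t_2$ solve $(t-1)(K-t)=K$. Let $\nu$ be the positive measure with density $\beta(y)-K/((K-1)y^2)$ on $(t_1,t_2)$ and with atoms
\[
 \nu(\{t_1\})=\frac{K-t_1}{(K-1)t_1},\qquad \nu(\{t_2\})=\frac{K(t_2-1)}{(K-1)t_2}.
\]
Its total mass is $1+\int_{t_1}^{t_2}\beta$. For $\theta\in[t_1,t_2)$, we have
\[
 \int_{y\le\theta}\frac{e^y}y\,\nu(\mathrm dy)=\frac{e^\theta(K-\theta)}{(K-1)\theta^2},\qquad
 \int_{y>\theta}\frac{e^{y/K}}y\,\nu(\mathrm dy)=\frac{e^{\theta/K}K(\theta-1)}{(K-1)\theta^2},
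\]
as one checks by differentiating and comparing at $t_1$ and $t_2$, respectively. Therefore $\int k(\theta,y)\nu(\mathrm dy)=1$ on $[t_1,t_2]$. This integral increases in $\theta$ below $t_1$ and decreases above $t_2$. Normalizing $\nu$ gives $\rhoo(K)\ge1+\int_{t_1}^{t_2}\beta$. Outside $(t_1,t_2)$, we again have $\beta(t)\le K/((K-1)t^2)$. So \eqref{e:rho} gives $\rhoo(K)\ge\rho(K)-1$.

\subsection{Proof of Proposition~\ref{p:normal}}

Let $g$ be the standard normal density. Put $\lambda_0=\delta^{-1/2}>1$ and $\lambda_1=K\lambda_0$, where $K\ge2$ will be large. The type space is $[-\lambda_1,\hi]$, with $\hi=-\lambda_0+1/\lambda_0<0$. Set
\[
 m(v)=\begin{cases}-1/v&\text{if } v\le-\lambda_0,\\ \hi-v&\text{if } v\ge-\lambda_0 .\end{cases}
\]
The density $f$ is continuous and positive, \eqref{e:slope} holds, and the model is $K$-regular. Let $C=g(\lambda_1)$. For $\lambda\in[\lambda_0,\lambda_1]$,
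\[
 G(-\lambda)=\frac C{g(\lambda)},\qquad f(-\lambda)=\frac{C\lambda}{g(\lambda)},\qquad h_{-\lambda}(V)=g(\lambda)\,e^{-\lambda V-V^2/2}.
\]

Since $\varphi$ is strictly increasing, Lemma~\ref{l:bench} gives $\Pio=\Pi^\psi$. Substituting $t=\lambda V$, we get
\begin{equation}\label{e:normalpub}
 \Pio\ge C\int_{\lambda_0}^{\lambda_1}\int_1^\infty(t-1)e^{-t-t^2/(2\lambda^2)}\de t\,\frac{\de\lambda}\lambda\ \ge\ c_1C\log K,
\end{equation}
where $c_1=\int_1^\infty(t-1)e^{-t-t^2/2}\de t>0$. We will show that $\Pi\le10C$ for every $K$. Then $\Pi\le\delta\Pio$ once $K$ is large.

Let $W(\lambda,p)=\E(-\lambda+\e-p)_+$ be the value to type $-\lambda$ of an option with strike $p$. For $\lambda>0$ and $p\ge-1/\lambda$, the bounds $1-V^2/2\le e^{-V^2/2}\le1$ give
\begin{equation}\label{e:W}
 e^{-\lambda p}-\frac{3e}{2\lambda^2}\ \le\ \frac{\lambda^2W(\lambda,p)}{g(\lambda)}\ \le\ e^{-\lambda p}.
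\end{equation}
The constant comes from $\int_{-1}^\infty(t+1)t^2e^{-t}\de t=3e$. In particular, the types above $-\lambda_0$ generate surplus at most $G(-\lambda_0)W(\lambda_0,-1/\lambda_0)\le eC$.

Take any mechanism, as in Appendix~\ref{s:rep}. Raising all fees if necessary, we may assume that $U(-\lambda_1)=0$. For $\lambda\in[\lambda_0,\lambda_1]$, define the rescaled surplus, probability of trade, and rent by
\begin{gather*}
 \zeta(\lambda)=\lambda^2\!\int Vx(-\lambda,V)\,e^{-\lambda V-V^2/2}\de V,\qquad
 \xi(\lambda)=\lambda\!\int x(-\lambda,V)\,e^{-\lambda V-V^2/2}\de V,\\
 w(\lambda)=\frac{\lambda^2U(-\lambda)}{g(\lambda)}\ge0 .
\end{gather*}
The profit from these types is $C\int(\zeta-w)\de\lambda/\lambda$. Integration by parts gives $\int fU\le\int GU'$ over $[-\lambda_1,-\lambda_0]$. Since $U'(-\lambda)=g(\lambda)\xi(\lambda)/\lambda$, this says that $\int w\de\lambda/\lambda\le\int\xi\de\lambda/\lambda$. The total profit is therefore at most
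\begin{equation}\label{e:normalprofit}
 eC+C\int_{\lambda_0}^{\lambda_1}(\zeta+\xi-2w)\,\frac{\de\lambda}\lambda .
\end{equation}

Fix $\lambda$. There is a measure $\mu$ on $[-1/\lambda,\infty)$, with mass at most $1$, such that $x(-\lambda,V)=\mu([-1/\lambda,V])$ for almost every $V\ge-1/\lambda$. The integrand of $\zeta+\xi$ has the sign of $V+1/\lambda$. Dropping its negative part and using $2+t\le2e^{t/2}$, we obtain
\begin{equation}\label{e:mu}
 \zeta(\lambda)+\xi(\lambda)\le\int(2+\lambda p)e^{-\lambda p}\mu(\mathrm dp)\le2\int e^{-\lambda p/2}\mu(\mathrm dp)\le2\sqrt e .
\end{equation}

If $\lambda\ge2\lambda_0$, then type $-\lambda/2$ can report $-\lambda$. The function $u(-\lambda,V)-\int(V-p)_+\mu(\mathrm dp)$ is weakly increasing in $V$, so
\[
 U(-\lambda/2)\ge U(-\lambda)+\int[W(\lambda/2,p)-W(\lambda,p)]\,\mu(\mathrm dp).
\]
Use $U(-\lambda)\ge0$, multiply by $(\lambda/2)^2/g(\lambda/2)$, and apply \eqref{e:W} to both terms. This gives
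\[
 w(\lambda/2)\ge\int e^{-\lambda p/2}\mu(\mathrm dp)-\frac{6e}{\lambda^2}-\frac e4\,e^{-3\lambda^2/8}
 \ge\int e^{-\lambda p/2}\mu(\mathrm dp)-\frac{18}{\lambda^2}.
\]
By \eqref{e:mu}, it follows that $\zeta(\lambda)+\xi(\lambda)\le2w(\lambda/2)+36/\lambda^2$. Use this bound in \eqref{e:normalprofit} for $\lambda\ge2\lambda_0$, and the bound $2\sqrt e$ for smaller $\lambda$. The terms in $w$ have a nonpositive sum, because
\[
 \int_{2\lambda_0}^{\lambda_1}w(\lambda/2)\,\frac{\de\lambda}\lambda=\int_{\lambda_0}^{\lambda_1/2}w(\lambda)\,\frac{\de\lambda}\lambda .
\]
Hence $\Pi\le\bigl(e+2\sqrt e\log2+\tfrac92\bigr)C\le10C$. With \eqref{e:normalpub}, this gives $\Pio/\Pi\ge(c_1/10)\log K$.

It remains to attain $\Pio$ by partial disclosure. With observable shocks, it is optimal to post the price $p(\e)=t(\e)+\e$, where $t(\e)$ is the lowest type with $\varphi(t)+\e\ge0$. If there is no such type, put $p(\e)=\infty$. Since $\varphi(t)\le t$, every price is nonnegative. Type $v$ buys exactly when $\e\ge-\varphi(v)$.

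Now suppose that the seller does not observe $\e$. After the report $r$, she lets the agent learn only whether $\e\ge-\varphi(r)$, and she offers the good at the price $\E[p(\e)\mid\e\ge-\varphi(r)]\ge0$. After bad news, the expected valuation of type $v$ is below $v<0$, so he does not buy. By reporting $r$ and buying after good news, he gets
\[
 \E\bigl[(v+\e-p(\e))\one\{\e\ge-\varphi(r)\}\bigr]\le\E(v+\e-p(\e))_+ ,
\]
with equality at $r=v$. So it is optimal for him to report truthfully and to buy exactly after good news. The allocation and the expected payments are those of the posted prices, and the seller earns $\Pio$.

\end{document}
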